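# Asymptotic τ-λ Curves in Total Variation Denoising of Gray-Value and Color Images

Claude

*Autonomous unpublished manuscript*

**Abstract**

Total variation denoising can be stated with a constraint $\tau$ or with a penalty parameter $\lambda$, and a data dependent bijection links the parameters which give the same solution. We compute this bijection to leading order for a fixed image which is sampled on $N\times N$ pixels, $N=2^J\to\infty$, and corrupted by white Gaussian noise of fixed variance. Here $\tau/N$ is any fixed number above the total variation of the image. The image may be any bounded BV function with finitely many channels whose derivative has a local dimension almost everywhere, and the regularizer may use any unitarily invariant norm of the Jacobian. The limit is explicit up to one universal constant. For gray-value images it determines how the variation is distributed over sets of different dimensions. For color images the noise replaces the chosen norm by its infimal convolution with a multiple of the nuclear norm. We also show that, for noise of critical strength and $\lambda$ in an explicit window, the restored images of all these color models converge to the solution of a nuclear norm model.

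## 1 Introduction

An image $b$ with $N\times N$ pixels and $\kappa$ channels can be denoised by solving the constrained problem

$$(P_{1,\tau})\qquad \operatorname*{argmin}_x\Big\{\tfrac12\|x-b\|_2^2\quad\text{subject to}\quad\Psi(x)\le\tau\Big\}$$

or the penalized problem

$$(P_{2,\lambda})\qquad \operatorname*{argmin}_x\Big\{\tfrac12\|x-b\|_2^2+\lambda\Psi(x)\Big\}.$$

We consider the total variation $\Psi(x):=\sum_j\|(Lx)_j\|_\bullet$. The matrix $(Lx)_j\in\mathbb R^{\kappa,2}$ contains the forward differences at pixel $j$, where differences across the image boundary are zero. The norm $\|\cdot\|_\bullet$ is unitarily invariant and scaled to agree with the Frobenius norm $|\cdot|$ on matrices of rank one. For $\kappa=1$ this is the isotropic model of Rudin, Osher and Fatemi [14]. For $\kappa\ge2$ it includes the Schatten norms $\|\cdot\|_{S_p}$, in particular the nuclear, Frobenius and spectral norms used for color images [8].

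Ciak, Shafei and Steidl [5, Theorem 3.6 and Corollary 3.7] proved that for nonconstant $b$ there is a decreasing bijection $g:(0,c)\to(0,d)$, $c=\Psi(b)$, such that for $\tau\in(0,c)$ the two problems have the same solution exactly if $\lambda=g(\tau)$. Their formula for $g(\tau)$ requires a solution of the dual problem, and they obtained the graph of $g$, the *τ-λ curve*, numerically. This leaves open how the curve depends on the image and on the noise. We answer this question to leading order for large images.

Let $\Omega:=(0,1)^2$ and let $N\to\infty$ through the powers of two. We identify images with functions on $\Omega$ which are constant on pixels, and write $\Pi$ for averaging over pixels. The data are

$$b=\Pi f+\sigma\xi,\tag{1}$$

where $\xi$ has independent standard normal entries and $\sigma>0$ is fixed. We assume:

**(A)** $f\in BV(\Omega;\mathbb R^\kappa)$ is bounded, and the local dimension
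$$\gamma(z):=\lim_{r\to0}\frac{\ln|Df|(B(z,r))}{\ln r}$$
exists for $|Df|$-almost every $z$.

Then $1\le\gamma\le2$ almost everywhere. The limit always exists on the absolutely continuous part of $Df$, where $\gamma=2$, and on the jump part, where $\gamma=1$, by the density theorems in [2]. Thus its existence is a condition on the Cantor part only.

With the universal constant $\alpha$ from (7) below we set

$$\Lambda:=\sigma\big(\tfrac43\alpha\ln N\big)^{3/4},\qquad s_0:=2^{-3/4},\qquad \theta(z):=1-\frac1{\gamma(z)}.$$

For $0\le\theta\le s^{4/3}$ let

$$\rho(s,\theta):=(s^{4/3}-\theta)^{3/4},\qquad H_{s,\theta}(A):=\min_B\big\{s\|A-B\|_\bullet+\rho(s,\theta)\|B\|_{S_1}\big\}.\tag{2}$$

Finally, with the usual meaning of a one-homogeneous function of a measure, let

$$TV(f):=\int_\Omega\|Df\|_\bullet,\qquad F(s):=\int_\Omega H_{s,\theta(z)}(Df),\quad s\ge s_0.\tag{3}$$

Our main result, Theorem 3.6, states that for every $t>TV(f)$

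$$\frac{g(tN)}{\Lambda}\ \longrightarrow\ S(t):=\operatorname*{argmax}_{s\ge s_0}\{F(s)-ts\}\qquad\text{in probability.}\tag{4}$$

The formula has the following interpretation. Near $z$ the noise roughens level lines on all scales from one pixel up to $N^{\theta(z)}$ pixels, where the data term stops it. Along these scales the effective cost of a level line drops from $s$ to $\rho(s,\theta(z))$. Only Jacobians of rank one profit directly from this, which explains the nuclear norm in (2). We obtain the following consequences.

(C1) For bounded gray-value BV images without Cantor part the limit curve is
$$\Big(\frac{\tau_a}{\tau-\tau_j}\Big)^4+\Big(\frac{\lambda_0}{\lambda}\Big)^{4/3}=1,\qquad\tau>\tau_a+\tau_j.$$
Here $\tau_a$ and $\tau_j$ measure the shading and the edges of $f$, and $\lambda_0:=s_0\Lambda$.

(C2) For gray-value images with (A) the limit curve determines the distribution of $\gamma$ under $|Df|$.

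(C3) If the noise is so strong that $\Lambda=N$, and $\lambda=s\Lambda$ with $1<s\le1.46$, then for every choice of $\|\cdot\|_\bullet$ the restored color images converge to the same solution of a nuclear norm model.

Statistical work on these models, such as [3, 9], bounds the risk of the two estimators. The order $(\ln N)^{3/4}$ goes back to the matching theorem of Leighton and Shor [11] and was established for lattice sets in a Gaussian field by Ding and Wirth [7]. Otto, Palmieri and Wagner [13] proved the existence of the constant $\alpha$ for a linearized problem, see also [12]. Cheng, Otto and Palmieri [4] used this linearization for the asymptotics of the largest ratio of enclosed noise to length of a planar polygon. The passage from curves to graphs, one band of scales at a time, belongs to this line of work, and Section 2 proves the version which we need.

The present paper adds the interaction with a fixed image, which brings in the local dimension, and the vector-valued case, where no coarea formula is available. For the latter we use an argument of De Philippis and Rindler [6].

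Section 2 treats white noise along polygons. In Section 3 we pass to vector-valued functions and prove (4). Section 4 contains (C1)–(C3) and examples, and Section 5 lists what remains open.

## 2 White Noise along Polygons

Let $W^1,\dots,W^\kappa$ be independent white noises on $\mathbb R^2$ and $W(u):=\sum_kW^k(u_k)$. We realize the noise in (1) by $\langle\xi,x\rangle=NW(x)$ and set

$$\omega:=\big(\tfrac43\alpha\ln N\big)^{-3/4}W,\qquad\omega_a(v):=\omega(av)$$

for scalar functions $v$ and unit vectors $a\in\mathbb R^\kappa$.

We write *w.h.p.* for "with probability tending to one as $N\to\infty$". A bound containing $o(1)$ holds w.h.p. if it does so with every fixed positive number in this place. In the same way $N^{-\infty}$ stands for every fixed power $N^{-k}$. The letter $C$ denotes constants independent of $N$.

A *path* $\Gamma$ is a polygonal path in the plane, possibly self-intersecting. We denote its length by $|\Gamma|$, the distance of its endpoints by $[\Gamma]$, and the winding number of $\Gamma$ closed by its chord by $w_\Gamma$. The Sobolev inequality gives $\|w_\Gamma\|_{L^2}\le|\Gamma|$. If $\Gamma'$ arises by replacing disjoint subarcs $\Gamma_i$ by their chords, then

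$$w_\Gamma=w_{\Gamma'}+\sum_iw_{\Gamma_i}.\tag{5}$$

We abbreviate $\omega_a(\Gamma):=\omega_a(w_\Gamma)$. For $\delta\in(0,1]$, let $\mathcal P_\delta$ consist of the paths in $[-C_0,C_0]^2$ with at most $C_0N^\delta$ edges. The fixed number $C_0$ is arbitrary and does not influence the constants below.

Two standard facts on Gaussian processes [10] are used throughout.

**(G)** For polynomially many (in $N$) deterministic sets $\mathcal F$ of functions on which $W$ is bounded, we have w.h.p., simultaneously,
$$\Big|\sup_{\mathcal F}\omega-\mathbb E\sup_{\mathcal F}\omega\Big|\le o(1)\sup_{u\in\mathcal F}\|u\|_{L^2}.$$
Indeed, by Gaussian concentration each bound fails with probability at most $2\exp(-C^{-1}(\ln N)^{3/2})$.

**(H)** By Kolmogorov's criterion the noise in a triangle has a version which is locally Hölder continuous in the vertices. We define $\omega_a(\Gamma)$ by summing over a fan of triangles. Linear identities such as (5), which depend continuously on finitely many parameters, then hold for $\omega$ simultaneously for all parameters. For paths in a bounded set with polynomially many edges, we may round the vertices and $a$ to nets of polynomial size at the cost $N^{-\infty}$.

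We also use two results from the literature. Let $\xi_v$, $v\in\mathbb Z^2$, be independent and standard normal, and let $|\partial B|$ count the lattice edges leaving $B$. By [7, Proposition 2.2 and (11)],

$$\mathbb E\max\Big\{\frac{|\sum_{v\in B}\xi_v|}{|\partial B|}:B\subset\{-n,\dots,n\}^2\text{ connected}\Big\}\le C(\ln n)^{3/4},\qquad n\ge2.\tag{6}$$

Let $B_i$ be independent two-sided Brownian motions. By [13, Theorem 2] there is $\alpha\in(0,\infty)$ such that

$$\frac1m\max\Big\{\sum_{i=1}^{m-1}B_i(h_i):h_0=h_m=0,\ \frac12\sum_{i=1}^m(h_i-h_{i-1})^2\le m\Big\}=\big(4^{1/4}+o(1)\big)\big(\tfrac43\alpha\ln m\big)^{3/4}\tag{7}$$

in probability as $m\to\infty$ through the powers of two.

We begin with a rough bound. Its anisotropic form will be essential for color images.

**Lemma 2.1.** *There is $C=C(\kappa)$ such that for $\delta\in(0,1]$ and $\beta>0$ the following holds w.h.p. For all $\Gamma\in\mathcal P_\delta$, with unit normal $n$, and all unit vectors $a$, $\nu$,*

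$$|\omega_a(\Gamma)|\le C\delta^{3/4}\int_\Gamma\big(\beta|n\cdot\nu|+\beta^{-1}|n\cdot\nu^\perp|\big)+N^{-\infty}.$$

*In particular, $|\omega_a(\Gamma)|\le o(1)|\Gamma|+N^{-\infty}$ for triangles.*

*Proof.* 1. Consider paths in $[-2,2]^2$ of length at most one with at most $m\ge2$ edges. Let $\Pi'$ be averaging on the grid of mesh $m^{-3}$. It does not increase the variation in either coordinate direction. Hence (6), applied to the components of the level sets, and the coarea formula give $\mathbb E\sup|W^1(\Pi'w_\Gamma)|\le C(\ln m)^{3/4}$.

For a triangle, $W^1(w_\Gamma-\Pi'w_\Gamma)$ has variance at most $Cm^{-3}$. By Dudley's bound its expected supremum over all triangles is at most $Cm^{-3/2}\sqrt{\ln m}$. Every $w_\Gamma$ is a sum of fewer than $m$ signed triangles, so $\mathbb E\sup|W^1(w_\Gamma)|\le C(\ln m)^{3/4}$.

2. We dilate this bound by the dyadic numbers $r\in[N^{-k},N^2]$, translate it by the relevant points of $r\mathbb Z^2$, and apply (G). This gives

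$$|\omega_a(\Gamma)|\le C\delta^{3/4}|\Gamma|+N^{-\infty}.\tag{8}$$

The linear map with eigenvalues $\beta^{-1},\beta$ and eigenvectors $\nu,\nu^\perp$ preserves area and thus the law of $W$. This proves the assertion for fixed $\nu$. Finitely many $\nu$ suffice, since a small rotation changes the integrand at most by a factor of two. □

The sharp constant enters through paths which are graphs over their chord.

**Lemma 2.2.** *Let $\delta\in(0,1]$, $e>0$ and $m:=\lfloor C'N^\delta\rfloor$ with fixed $C'>0$. For a segment of length $l$ in $[-C_0,C_0]^2$, consider the graphs $\Gamma$ over this segment of functions $h$ with at most $m$ affine pieces, zero boundary values and $\frac12\int h'^2\le el$. W.h.p., for all segments and all $a$,*

$$\Big|\sup_\Gamma\omega_a(\Gamma)-\delta^{3/4}(4e)^{1/4}\,l\Big|\le o(1)\,l+N^{-\infty}.$$

*Proof.* By (G), (H) and invariance under similarities it suffices to treat one $a$ and one segment of length one. Multiplying $h$ by $\sqrt e$ multiplies the noise in law by $e^{1/4}$, so we may take $e=1$.

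Suppose first that the nodes are equispaced and the number of pieces is a power of two. Replace $h$ by the step function which takes the value at the nearest node. The resulting maximum of $W$ has the law of the left-hand side of (7). The replacement changes $w_\Gamma$ by triangles of bounded total perimeter, and hence changes $\omega_a(\Gamma)$ by $o(1)$. This proves the lower bound.

For the upper bound we interpolate a general $h$ on $m'$ equal cells, where $m'$ is a power of two comparable to $m\ln N$. This does not increase $\int h'^2$. It changes the graph over at most $m$ cells, where its total length is at most $m/m'+\sqrt{2m/m'}\to0$. By (5) and (8) the noise changes by $o(1)$. □

The next two lemmas give an upper bound for arbitrary paths and a matching construction.

**Lemma 2.3.** *Let $I\subset(0,\infty)$ be compact and $\eta>0$. For all sufficiently small $\delta$ and every $\rho\in I$ we have w.h.p., for all $\Gamma\in\mathcal P_\delta$ and all $a$,*

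$$\omega_a(\Gamma)\le\rho\,(|\Gamma|-[\Gamma])+\big(\tfrac34\rho^{-1/3}+\eta\big)\delta\,[\Gamma]+N^{-\infty}.$$

*Proof.* Put $l:=[\Gamma]$ and $e:=|\Gamma|-l$. Fix $\varepsilon\in(0,\frac14]$ and take $\delta$ so small that $C\delta^{3/4}\le\varepsilon^2\rho$ in (8). If $e>\varepsilon|\Gamma|$, then (8) proves the claim. So let $e\le\varepsilon|\Gamma|$.

1. We straighten $\Gamma$ by the rising sun argument. Parametrize $\Gamma$ by arc length and let $t_1$ be the component of its unit tangent along the chord. Set
$$X(r):=\int_0^r(1-t_1-\varepsilon),\qquad Y(r):=\max\Big\{X(|\Gamma|),\ \min_{[0,r]}X\Big\}.$$
Since $X(|\Gamma|)\le0$, the two functions agree at both ends. The function $Y$ is nonincreasing, and it is constant on each component of $\{X\ne Y\}$. Thus $1-t_1$ has mean $\varepsilon$ on each component, and $1-t_1\le\varepsilon$ almost everywhere else. The components have total length at most $e/\varepsilon$, and each contains a vertex.

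Replace these arcs by their chords. The new path $\Gamma'$ has at most twice as many edges and satisfies $t_1\ge1-\varepsilon$. By (5) and (8),
$$\omega_a(\Gamma)\le\omega_a(\Gamma')+\varepsilon\rho e+N^{-\infty}.$$

2. The path $\Gamma'$ is the graph of a function $h$, and
$$\mathcal D:=\frac12\int h'^2=\int_{\Gamma'}(1-t_1)\frac{1+t_1}{2t_1}\le\min\Big\{\frac e{1-\varepsilon},\,l\Big\}.$$
We apply Lemma 2.2 for a fine finite set of energy levels, and then Young's inequality with $\rho':=(1-\varepsilon)^2\rho$. Up to $N^{-\infty}$ this gives
$$\omega_a(\Gamma')\le(\delta l)^{3/4}(4\mathcal D)^{1/4}+o(1)l\le\rho'\mathcal D+\big(\tfrac34\delta\rho'^{-1/3}+o(1)\big)l.$$
Since $\rho'\mathcal D\le(1-\varepsilon)\rho e$, the claim follows for small $\varepsilon$. □

**Lemma 2.4.** *Let $0<\theta<\min\{1,s^{4/3}\}$. There is $C_1=C_1(s,\theta)$ such that for every $\eta>0$ the following holds w.h.p. For every $a$, any two points of $\Omega$ are joined by a path $\Gamma$ with at most $N^\theta$ edges, $|\Gamma|\le C_1[\Gamma]$ and*

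$$s|\Gamma|-\omega_a(\Gamma)\le(\rho(s,\theta)+\eta)[\Gamma]+N^{-\infty}.$$

*Proof.* Let $\delta:=\theta/k$ and $\rho_i:=\rho(s,i\delta)$. Note that

$$\partial_\theta\rho=-\tfrac34\rho^{-1/3}.\tag{9}$$

By Lemma 2.2 with $4e=\delta\rho_i^{-4/3}$, every segment of length $l$ can be replaced by a graph $\Gamma$ with at most $N^\delta$ edges, $|\Gamma|\le(1+e)l$ and, up to $N^{-\infty}$,
$$\rho_i|\Gamma|-\omega_a(\Gamma)\le\big(\rho_i-\tfrac34\delta\rho_i^{-1/3}+o(1)\big)l\le(\rho_{i+1}+C\delta^2)l.$$
Starting from the chord, we replace all edges in this way for $i=k-1,\dots,0$. The length grows at most by the factor $C_1:=\exp(\frac14\theta\rho_k^{-4/3})$. By (5) the inequalities telescope, with total error $C\delta[\Gamma]$. It remains to choose $k$ large. □

From now on a *square* is a dyadic subsquare of $\Omega$ of side at least $1/N$. We write $u_Q$ for the mean of $u$ over $Q$ and set $\omega^Q(u):=\omega((u-u_Q)1_Q)$. Cut $Q$ into $m^2$ equal squares, $m\le N^\delta$, and each of these along a diagonal. We call a continuous function which is affine on all these triangles a *$\delta$-spline* on $Q$.

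**Lemma 2.5.** *W.h.p. the following bounds hold for all squares $Q$, all scalar $\delta$-splines $v$ on $Q$ and all unit vectors $a,\nu$.*

i) *For fixed $\delta\in(0,1]$ and $\beta>0$, with $C=C(\kappa)$,*
$$|\omega^Q(av)|\le C\delta^{3/4}\int_Q\big(\beta|\partial_\nu v|+\beta^{-1}|\partial_{\nu^\perp}v|\big).$$

ii) *For $I$, $\eta$ as in Lemma 2.3, sufficiently small $\delta$ and fixed $\rho\in I$,*
$$\omega^Q(av)\le(\rho+2\eta\delta)\int_Q|\nabla v|-\big(\rho-\tfrac34\delta\rho^{-1/3}\big)\Big|\int_Q\nabla v\Big|.$$

*Proof.* Let $\ell$ be the side of $Q$. If $r$ is not a nodal value, then $\{v=r\}$ consists of simple polygonal curves $\Gamma$ which are closed or end on $\partial Q$. We orient them so that $\{v>r\}$ lies on the left, and close the latter ones along the shorter arc of $\partial Q$. The sum of the resulting winding numbers differs from $1_{\{v>r\}}$ by a constant on $Q$.

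Cut each $\Gamma$ into $n_\Gamma:=\lceil|\Gamma|/\ell\rceil$ arcs $\Gamma_i$ of length at most $\ell$. Such an arc meets at most $Cm$ mesh triangles, and the level set has at most one segment in each. So $\Gamma_i\in\mathcal P_\delta$. After subtracting the $w_{\Gamma_i}$ there remain at most $Cn_\Gamma$ signed triangles of diameter at most $C\min\{\ell,|\Gamma|\}$. By Lemma 2.1 they contribute $o(1)|\Gamma|+n_\Gamma N^{-\infty}$. All these functions together have $L^1$ norm at most $C\ell|\Gamma|$, and $|\omega_a(1_Q)|\le o(1)\ell$ by (G). So subtracting the mean also contributes $o(1)|\Gamma|$.

The number of arcs, integrated over $r$, is at most $CN\int_Q|\nabla v|$. The coarea formula therefore gives
$$\Big|\omega^Q(av)-\int\sum_i\omega_a(\Gamma_i)\,dr\Big|\le o(1)\int_Q|\nabla v|,$$
where the sum runs over all arcs of level $r$. Now i) follows from Lemma 2.1. Part ii) follows from Lemma 2.3 and $\int\sum_i[\Gamma_i]\,dr\ge|\int_Q\nabla v|$. □

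## 3 Unitarily Invariant Penalizers under Noise

Let $\nabla_Nx:=NLx$ and $J_N(x):=\Psi(x)/N=\int_\Omega\|\nabla_Nx\|_\bullet$. For $\lambda=s\Lambda$ we subtract $\frac12\sigma^2\|\xi\|_2^2$ from the objective of $(P_{2,\lambda})$ and divide by $N\Lambda$. This gives

$$\mathcal E_s(x):=\frac N{2\Lambda}\|x-\Pi f\|_{L^2}^2+sJ_N(x)-\omega(x-\Pi f),\qquad F_N(s):=\min_x\mathcal E_s(x).\tag{10}$$

Our normalization implies $\|\cdot\|_{S_\infty}\le\|\cdot\|_\bullet\le\|\cdot\|_{S_1}$. Hence $H_{s,0}=s\|\cdot\|_\bullet$, and $H_{s,\theta}(A)=\rho(s,\theta)|A|$ if $A$ has rank one. For $\theta<s^{4/3}$ the function $H_{s,\theta}$ is a norm, and $K_{s,\theta}$ denotes its dual unit ball.

Lemmas 3.1 and 3.2 extend the estimate for one band of scales to vector-valued functions. Propositions 3.3 and 3.4 give lower and upper bounds on squares. Theorem 3.5 adapts the squares to the local dimension and identifies the limit of $F_N$, from which Theorem 3.6 follows.

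For a Lipschitz function $u:Q\to\mathbb R^\kappa$ we set
$$\psi:=|\nabla u|,\qquad V:=\int_Q\psi,\qquad\bar A:=\int_Q\nabla u,\qquad E:=V-|\bar A|.$$
If $\bar A\ne0$, let $U:=\bar A/|\bar A|$, with singular values $\varsigma_1\ge\varsigma_2$, and let $R:=\nabla u-\psi U$. For $\kappa=1$ we have $\varsigma_2=0$. Expanding $|R|^2$ and using the Cauchy–Schwarz inequality we get

$$\int_Q\frac{|R|^2}\psi=2E,\qquad\int_Q|R|\le(2VE)^{1/2}.\tag{11}$$

The first lemma says that a gradient with an almost constant direction of rank two is almost constant. Its interior part follows the argument of [6].

**Lemma 3.1.** *For every $\zeta>0$ there is $\varepsilon>0$ such that $E<\varepsilon V$ and $\varsigma_2\ge\zeta/2$ imply*
$$\int_Q\big|\nabla u-\bar A/|Q|\big|\le\zeta V.$$

*Proof.* By scaling let $Q=(-1,1)^2$ and $V=1$. Consider a sequence $u_n$ with $E_n\to0$ and $\varsigma_2\ge\zeta/2$. By (11) it suffices to show that $\psi_n\to\frac14$ in $L^1(Q)$.

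The $U_n$ have bounded left inverses $U_n^+$, and $\nabla(U_n^+u_n)=\psi_nI+U_n^+R_n$. The cofactor matrix of a gradient is divergence free. Thus, with $e_n:=\operatorname{cof}(U_n^+R_n)\to0$ in $L^1$,
$$\int_Q\big(\psi_n\operatorname{div}\Phi+\langle e_n,\nabla\Phi\rangle\big)=0$$
for all Lipschitz fields $\Phi$ vanishing on $\partial Q$. Every weak limit of $\psi_n$ on $\overline Q$ is therefore a constant plus a nonnegative measure on $\partial Q$. For $\Phi(z)=(1-|z|_\infty)z$ the divergence $2-3|z|_\infty$ is continuous, has mean zero and equals $-1$ on $\partial Q$. So the boundary measure vanishes and the constant is $\frac14$.

For $\chi\in C_c^\infty(Q)$ and $g_n:=e_n\nabla\chi+(\psi_n-\frac14)\nabla\chi$ we obtain
$$\chi\,(\psi_n-\tfrac14)=-\Delta^{-1}\operatorname{div}\operatorname{div}(\chi e_n)+\Delta^{-1}\operatorname{div}g_n.$$
The first term tends to zero in measure by the weak $(1,1)$ bound for singular integrals [15]. The $g_n$ are bounded in $L^1$ and tend to zero weakly as measures. The second term is their convolution with a locally integrable kernel, so it tends to zero in $L^1(Q)$. Hence $\psi_n\to\frac14$ in measure. Since $\psi_n\ge0$ and $\int\psi_n=1$, the convergence holds in $L^1$. □

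The nuclear norm is not differentiable at matrices of rank one, so we approximate it by a Schatten norm. For $s>0$ and $p\in(1,2]$ let
$$H^p_\theta(A):=\min_B\big\{s\|A-B\|_\bullet+\rho(s,\theta)\|B\|_{S_p}\big\}.$$

**Lemma 3.2.** *Let $\Theta\subset(0,s^{4/3})$ be compact, $p\in(1,2]$ and $\eta>0$. For all sufficiently small $\delta$ and every $\theta\in\Theta$ we have w.h.p., for all squares $Q$ and all $\mathbb R^\kappa$-valued $\delta$-splines $u$ on $Q$,*

$$\omega^Q(u)\le\int_QH^p_\theta(\nabla u)-H^p_{\theta+\delta}(\bar A)+\eta(E+\delta V).$$

*Proof.* Denote the difference of the first two terms on the right by $X$, and let $T:=E+\delta V$. Jensen's inequality gives $X\ge0$. We choose first $\zeta$ small, then $\varepsilon\le\zeta^2/8$ by Lemma 3.1, and finally $\delta$ small.

If $E\ge\varepsilon V$, then Lemma 2.5 i) gives $\omega^Q(u)\le C\delta^{3/4}V\le\eta E$. So let $E<\varepsilon V$.

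1. Write $U=\varsigma_1a_1\nu_1^{\mathrm T}+\varsigma_2a_2\nu_2^{\mathrm T}$ with orthonormal bases $(a_i)$ and $(\nu_1,\nu_2)$, and put $v_i:=a_i\cdot u$. For $\kappa=1$ we omit all terms containing $a_2$ or $v_2$. By (11), the derivatives $\partial_{\nu_2}v_1$ and $\partial_{\nu_1}v_i$, $i\ge2$, have $L^1$ norm at most $(2VE)^{1/2}\le\delta^{-1/2}T$. Moreover, Lemma 2.5 i) with $\beta=\zeta^{1/2}\delta^{-1/4}$ shows for scalar splines $v$ that

$$\int_Q|\partial_\nu v|\le\delta^{-1/2}T,\quad\int_Q|\nabla v|\le\zeta V\quad\Longrightarrow\quad|\omega^Q(av)|\le C\zeta^{1/2}T.\tag{12}$$

2. Let $\varsigma_2\ge\zeta/2$. We subtract from $u$ the linear function $\bar Az/|Q|$, whose noise is $o(1)V$ by (G). This does not change the small derivatives from part 1. By Lemma 3.1, (12) applies to every component of the difference. Thus $\omega^Q(u)\le C\zeta^{1/2}T\le\eta T$.

3. Let $\varsigma_2<\zeta/2$. For $i\ge2$ we have $\int_Q|\nabla v_i|\le(\varsigma_2+\sqrt{2\varepsilon})V\le\zeta V$, so (12) applies to $v_i$. To $v_1$ we apply Lemma 2.5 ii) with $\rho:=\rho(s,\theta)$ and with $\zeta$ in place of $\eta$. Setting $E_1:=\int_Q|\nabla v_1|-\varsigma_1|\bar A|$ we get

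$$\omega^Q(u)\le\rho E_1+\tfrac34\delta\rho^{-1/3}\varsigma_1|\bar A|+C\zeta^{1/2}T.\tag{13}$$

It remains to bound $X$ from below. Let $p_i:=\rho\,(\varsigma_i/\|U\|_{S_p})^{p-1}$. As $\zeta\to0$ we have $p_1\to\rho$ and $p_2\to0$. Since $\rho<s$ uniformly on $\Theta$, we may assume $p_1+p_2\le s$. Every matrix $P$ with singular values $p_1,p_2$ then satisfies $\langle P,\cdot\rangle\le s\|\cdot\|_\bullet$ and $\langle P,\cdot\rangle\le\rho\|\cdot\|_{S_p}$. Hence $\langle P,\cdot\rangle\le H_\theta^p$.

At each point we rotate $(\nu_1,\nu_2)$ to a frame $(\nu,\nu')$ with $\nabla v_1=|\nabla v_1|\nu$. Since $\varsigma_1\ge2^{-1/2}$, we can achieve $|\nu-\nu_1|\le3|R|/\psi$. By (11) this gives
$$E_1=\tfrac12\int_Q|\nabla v_1||\nu-\nu_1|^2\le9E.$$
Together with $|\partial_{\nu_1}v_2|\le|R|$ it also gives $|\nabla v_2\cdot(\nu'-\nu_2)|\le8|R|^2/\psi$. Testing pointwise with $P=p_1a_1\nu^{\mathrm T}+p_2a_2\nu'^{\mathrm T}$ we obtain
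$$\int_QH^p_\theta(\nabla u)\ge\rho\|\bar A\|_{S_p}+p_1E_1-16p_2E.$$
On the other hand, (9) yields $H^p_{\theta+\delta}(\bar A)\le(\rho-\frac34\delta\rho^{-1/3})\|\bar A\|_{S_p}$. Comparing with (13) we conclude that
$$\omega^Q(u)\le X+\big(9(\rho-p_1)+16p_2\big)E+C\zeta^{1/2}T\le X+\eta T$$
if $\zeta$ is small. □

We now sum over the bands. For a partition $\mathcal Q$ of $\Omega$ into squares, $\Pi_{\mathcal Q}$ denotes averaging over its members. Further, $\Pi_\ell$ denotes averaging over the squares of side $\ell$.

**Proposition 3.3.** *Let $0<s'<s$, and let finitely many numbers $\theta_i\in(0,1]$ with $\theta_i<s'^{4/3}$ be given. Then there is $\eta_0>0$ with the following property. For each $N$, let $\mathcal Q$ be a deterministic partition and $q$ a deterministic Lipschitz matrix field vanishing on $\partial\Omega$. Assume that on every $Q\in\mathcal Q$ the oscillation of $q$ is at most $\eta_0$ and that, for some $i$, the side of $Q$ is at most $N^{\theta_i-1}$ and $q(Q)\subset K_{s',\theta_i}$. Then w.h.p. all images $x$ satisfy*

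$$sJ_N(x)-\omega(x-\Pi_{\mathcal Q}x)\ge-\int_\Omega x\cdot\operatorname{div}q.\tag{14}$$

*Moreover, for $f\in L^2$ there is a random variable $Z$ with $\mathbb EZ^2\le C(\ln N)^{-3/2}\,\#\mathcal Q$ such that w.h.p.*

$$F_N(s)\ge-\int_\Omega\Pi f\cdot\operatorname{div}q-\frac\Lambda{2N}\big(\|\operatorname{div}q\|_{L^2}+Z\big)^2-o(1).\tag{15}$$

*Proof.* We use Lemma 3.2 with $s'$ in place of $s$ and put $G_\theta:=H_\theta^p+\eta|\cdot|$.

1. Let $Q$ have side $m\ell$, where $\ell\ge1/N$ is dyadic and $1\le m\le N^\delta$. We show that w.h.p., for all such $Q$, $\ell$ and all $u\in W^{1,1}(Q;\mathbb R^\kappa)$,

$$\omega^Q(\Pi_\ell u)\le\int_QG_\theta(\Pi_\ell\nabla u)-G_{\theta+\delta}\Big(\int_Q\nabla u\Big)+4\eta\delta V,\qquad V=\int_Q|\nabla u|.\tag{16}$$

Rescale $Q$ to $(0,1)^2$. Fix a smooth probability density $\phi$ supported in $(0,1)^2$ and a large number $M$. If $m<M^2$, put $\tilde u:=u_Q$. Otherwise let $r:=M/m\le1/M$ and
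$$u^r(z):=\int u\big((1-r)z+ry\big)\phi(y)\,dy,$$
and let $\tilde u$ be the spline of mesh $1/m$ which interpolates $u^r$.

In both cases $\Pi_\ell u-\tilde u$ is affine on each mesh triangle. By Poincaré's inequality its values there are bounded by $C_Mm$ times the integral of $|\nabla u|$ over a $C_M/m$-neighborhood of the triangle. It is therefore a combination of barycentric coordinate functions, each of $L^2$ norm at most $1/m$, with coefficients of total size at most $C_MmV$. By (G), $|\omega^Q(\Pi_\ell u-\tilde u)|\le o(1)V$. This settles the case $m<M^2$.

For $m\ge M^2$ let $A:=\Pi_\ell\nabla u$. Standard interpolation and convolution estimates give
$$\|\nabla\tilde u-\nabla u^r\|_{L^1}\le\frac Cm\|\nabla^2u^r\|_{L^1}\le\frac{CV}M,\qquad\|(\nabla u-A)^r\|_{L^1}\le\frac{CV}M.$$
Hence $\|\nabla\tilde u-A^r\|_{L^1}\le CV/M$. Let $P$ be a subgradient of $G_{\theta+\delta}$ at $\int_Q\nabla u$. The function $G:=G_\theta-\langle P,\cdot\rangle$ is convex, Lipschitz and nonnegative. Lemma 3.2 and Jensen's inequality give
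$$\omega^Q(\tilde u)\le\int_QG(\nabla\tilde u)+\eta\delta\int_Q|\nabla\tilde u|\le\int_QG(A)+\Big(2\eta\delta+\frac CM\Big)V.$$
For large $M$ this proves (16).

2. Let $Q$ have side at most $N^{\theta_i-1}$. With $k:=\lfloor\theta_i/\delta\rfloor+2$ we choose dyadic numbers $1/N=\ell_0\le\dots\le\ell_k$, ending at the side of $Q$, whose successive ratios are at most $N^\delta$. Fix a small $\theta_->0$. We apply (16) with $\ell=\ell_j$ and $\theta=\theta_-+j\delta$ to all subsquares of $Q$ of side $\ell_{j+1}$. The sum over $j$ telescopes.

We have $G_{\theta_-}\le s'\|\cdot\|_\bullet+\eta|\cdot|$. Also, $G_{\theta_-+k\delta}$ is arbitrarily close to $H_{s',\theta_i}$ on the unit sphere if $p-1$, $\theta_-$, $\eta$ and then $\delta$ are small. Thus w.h.p.
$$\omega^Q(\Pi u)\le s'\int_Q\|\Pi\nabla u\|_\bullet-H_{s',\theta_i}\Big(\int_Q\nabla u\Big)+o(1)\int_Q|\nabla u|.$$
Further, $H_{s',\theta_i}(\int_Q\nabla u)\ge\int_Q\langle q,\nabla u\rangle-\eta_0\int_Q|\nabla u|$. Summation over $\mathcal Q$ gives
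$$\omega(\Pi u-\Pi_{\mathcal Q}u)\le s'\int_\Omega\|\Pi\nabla u\|_\bullet+\int_\Omega u\cdot\operatorname{div}q+2\eta_0\int_\Omega|\nabla u|.$$

3. Extend an image $x$ by repeating its last row and column, and set $u(z):=\int x(z+ry)\phi(y)\,dy$. As $r\to0$ we have $u\to x$ in $L^2$ and $\Pi\nabla u\to\nabla_Nx$, while $\int|\nabla u|\le CJ_N(x)$. This gives (14) if $2C\eta_0\le s-s'$.

With $y:=x-\Pi f$ it follows that
$$\mathcal E_s(x)\ge\frac N{2\Lambda}\|y\|_{L^2}^2-\int_\Omega(y+\Pi f)\cdot\operatorname{div}q-\omega(\Pi_{\mathcal Q}y)+\omega(\Pi f-\Pi_{\mathcal Q}f).$$
The last term is centered with variance tending to zero. Let $Z$ be the norm of $\omega$ on the range of $\Pi_{\mathcal Q}$. Minimizing over $\|y\|_{L^2}$ gives (15). □

The matching upper bound is obtained by adding staircases with rough steps. We write $\phi_r:=r^{-2}\phi(\cdot/r)$.

**Proposition 3.4.** i) *Let $0<\theta<\min\{1,s^{4/3}\}$ and $\eta>0$. Let deterministic matrices $A_Q$ be given for the squares $Q$ of side at least $N^{\theta-1}$. Then w.h.p. there are images $y_Q$, vanishing outside $Q$ and on the pixels next to $\partial Q$, such that $\|y_Q\|_{L^2}\le C(s,\theta)|A_Q||Q|$ and*
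$$s\int_Q\|A_Q+\nabla_Ny_Q\|_\bullet-\omega(y_Q)\le\big(H_{s,\theta}(A_Q)+\eta|A_Q|\big)|Q|.$$

ii) *Let $0<s^{4/3}<\theta\le1$. There is $c_1>0$ such that w.h.p. some image $y$ satisfies $sJ_N(y)-\omega(y)\le-c_1$ and $\|y\|_{L^2}\le o(1)N^{\theta-1}$.*

*Proof.* i) Split a minimizer $B$ in (2) by its singular value decomposition. By the triangle inequality it suffices to treat $A_Q=a\nu^{\mathrm T}$ with unit vectors $a,\nu$.

Let $\ell$ be the side of $Q$, fix a large $k$ and put $r:=\ell/k$. Take a grid of mesh $r$ aligned with $\nu$, and keep its cells in $Q$ at distance at least $(C_1+1)r$ from $\partial Q$. On these cells let $v_0(z):=r\lfloor z\cdot\nu/r\rfloor-z\cdot\nu$, and let $v_0:=0$ elsewhere. Up to a mass $C\ell^2/k$, the measure $\nu\,dz+Dv_0$ on $Q$ consists of jumps of height $r$ across at most $k^2$ segments of length $r$.

Orient these segments with $\nu$ as left normal. Join their endpoints by the paths $\Gamma$ of Lemma 2.4, with interior vertices rounded as in (H). Adding $rw_\Gamma$ moves the jump from the segment to $\Gamma$. So $v:=v_0+r\sum w_\Gamma$ is supported inside $Q$, satisfies $\|v\|_{L^2}\le|Dv|(Q)\le C\ell^2$, and
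$$s\,|\nu\,dz+Dv|(Q)-r\sum\omega_a(\Gamma)\le\big(\rho(s,\theta)+C/k+o(1)\big)\ell^2.$$

For a large fixed $M$ set $y_Q:=a\,\Pi(v*\phi_{M/N})$. Replacing the gradient of $v*\phi_{M/N}$ by the discrete gradient costs $C\ell^2/M$ in $L^1$. By Jensen's inequality,
$$\int_Q\|A_Q+\nabla_Ny_Q\|_\bullet\le|\nu\,dz+Dv|(Q)+\big(C/M+o(1)\big)\ell^2.$$

It remains to compare the noise terms. By (G), all images satisfy $|\omega(x)|\le o(1)N\|x\|_{L^1}$, so $\omega(y_Q-a\Pi v)=o(1)\ell^2$. Also $\omega_a(\Pi v_0)=o(1)\ell^2$, since $v_0$ is deterministic. Finally, $w_\Gamma-\Pi w_\Gamma=\sum_Sk_S$, summed over the edges $S$ of the closed polygon. Here $k_S(z)$ is the signed crossing number of $S$ with the segment $[z',z]$, averaged over $z'$ in the pixel of $z$. It is bounded by one and supported on the pixels meeting $S$, so $\|k_S\|_{L^2}\le C(|S|+1/N)$. There are polynomially many possible edges, and (G) gives
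$$|\omega_a(w_\Gamma-\Pi w_\Gamma)|\le o(1)\big(|\Gamma|+N^{\theta-1}\big)\le o(1)\ell.$$
Altogether $\omega(y_Q)=r\sum\omega_a(\Gamma)+o(1)\ell^2$, which proves i).

ii) Choose $s<s'<\theta^{3/4}$. Then choose $\theta'<s'^{4/3}$ and $\eta$ with $2(\rho(s',\theta')+\eta)\le s'-s$. Let $\ell$ be the smallest dyadic number above $N^{\theta'-1}$. We apply i) with $s',\theta'$ on all squares of side $\ell$, once with $a\nu^{\mathrm T}$ and once with $-a\nu^{\mathrm T}$. Summing over the squares gives images $y_\pm$ with $\|y_\pm\|_{L^2}\le C\ell$.

By Jensen's inequality, $T_\pm:=\int_\Omega\|\pm a\nu^{\mathrm T}+\nabla_Ny_\pm\|_\bullet\ge1$. For $y:=y_++y_-$ we have $J_N(y)\le T_++T_-$ and therefore
$$sJ_N(y)-\omega(y)\le(s-s')(T_++T_-)+2(\rho(s',\theta')+\eta)\le-(s'-s).\qquad\square$$

The data term limits the number of squares in (15) to about $N$. It also requires each square in Proposition 3.4 to carry a variation of at most about $1/N$. The next proof shows that these two restrictions meet.

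**Theorem 3.5.** *Assume (A) and let $\sigma>0$ be fixed. Then, in probability, $F_N(s)\to F(s)$ for $s>s_0$ and $F_N(s)\to-\infty$ for $0<s<s_0$.*

*Proof.* 1. Let $s<s_0$ and take $y$ from Proposition 3.4 ii) with $\theta=\frac12$. Since $J_N(\Pi f)\le C$, we get $\mathcal E_s(\Pi f+ky)\le o(1)+C-kc_1$ for every fixed $k>0$. This proves the second assertion.

Now let $s>s_0$, $\mu:=|Df|$ and $M:=\sqrt{\ln N}$, and fix a small $\eta>0$. By Egorov's theorem there are finitely many disjoint compact sets $\Sigma_i\subset\Omega$, $i\ge1$, and numbers $\gamma_i\in[1,2]$, $r_0>0$, such that $\mu(\Omega\setminus\bigcup\Sigma_i)\le\eta$ and

$$r^{\gamma_i+\eta}\le\mu(B(z,r))\le r^{\gamma_i-\eta}\qquad\text{for }z\in\Sigma_i,\ r\le r_0.\tag{17}$$

2. We prove the lower bound. Put $s':=s-\eta$, $\gamma_0:=2$ and $\theta_i:=1-1/(\gamma_i+2\eta)$ for $i\ge0$. For small $\eta$ we have $\theta_i<s'^{4/3}$. Let $\ell_i$ be the largest dyadic number not exceeding $N^{\theta_i-1}$. Choose smooth fields $q_i$ with values in $K_{s',\theta_i}$ such that
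$$\sum_{i\ge1}\int_{\Sigma_i}\langle q_i,Df\rangle\ge\sum_{i\ge1}\int_{\Sigma_i}H_{s',\theta_i}(Df)-\eta.$$
Set $\chi_i:=(1-\operatorname{dist}(\cdot,\Sigma_i)/(M\ell_i))_+$ and $q:=\sum\chi_iq_i$.

To construct $\mathcal Q$, we start with the squares of side $\ell_0$. We subdivide a square as long as it meets the support of some $\chi_i$ and has side larger than $\ell_i$. For large $N$ the assumptions of Proposition 3.3 hold.

By the lower bound in (17), at most $CM^2r^{-\gamma_i-\eta}$ squares of side $r\in[\ell_i,\ell_0]$ meet the support of $\chi_i$. Consequently
$$\#\mathcal Q+\|\operatorname{div}q\|_{L^2}^2\le CM^2\sum_{i\ge0}\ell_i^{-\gamma_i-\eta}\le N^{1-\eta/4}.$$
So the quadratic term in (15) tends to zero in probability. Since $f$ is bounded, $\|f-\Pi f\|_{L^2}^2\le C/N$, and we may replace $\Pi f$ by $f$ in (15). Finally,
$$-\int_\Omega f\cdot\operatorname{div}q=\int_\Omega\langle q,Df\rangle\ \longrightarrow\ \sum_{i\ge1}\int_{\Sigma_i}\langle q_i,Df\rangle.$$
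On $\Sigma_i$ we have $|\gamma-\gamma_i|\le\eta$, and $H_{s,\theta}$ is continuous in $(s,\theta)$. Letting $\eta\to0$ gives $F_N(s)\ge F(s)-o(1)$ w.h.p.

3. For the upper bound we keep only the indices $i\ge1$ with $\gamma_i>1+3\eta$. We now put $\theta_i:=1-1/(\gamma_i-2\eta)>0$, and let $\ell_i$ be the smallest dyadic number above $N^{\theta_i-1}$. Extend $f$ by reflection, so that $|Df|(\partial\Omega)=0$, and define
$$\chi_i:=\Big(1-\frac{\operatorname{dist}(\cdot,\Sigma_i)}{M^2\ell_i}\Big)_+,\qquad f_i:=f*\phi_{M\ell_i},$$
$$\hat f:=f+\sum\chi_i(f_i-f),\qquad x_0:=\Pi(\hat f*\phi_{M/N}).$$
The terms $(f_i-f)\nabla\chi_i^{\mathrm T}$ have $L^1$ norm at most $C/M$, and $\|\nabla(\chi_i\nabla f_i)\|_{L^1}\le C/(M\ell_i)$. Passing to the discrete gradient costs $C/M$ and a boundary term which tends to zero. Up to an error tending to zero in $L^1$ we thus have
$$\nabla_Nx_0=\Big(\big(1-\textstyle\sum\chi_i\big)Df\Big)*\phi_{M/N}+A,\qquad A:=\sum\Pi_{\ell_i}(\chi_i\nabla f_i).$$

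For large $N$, the squares of side $\ell_i$ which meet the support of $\chi_i$ are disjoint for different $i$. On each such square $Q$ the field $A$ has a constant value $A_Q$. Take $y_Q$ from Proposition 3.4 i) with $\theta=\theta_i$, and set $x:=x_0+\sum y_Q$. The variable $\omega(x_0-\Pi f)$ is centered with variance tending to zero. Jensen's inequality for the averages and convolutions therefore gives w.h.p.
$$sJ_N(x)-\omega(x-\Pi f)\le s\int_{\Omega\setminus\bigcup\Sigma_i}\|Df\|_\bullet+\sum_i\int_{\Sigma_i}H_{s,\theta_i}(Df)+\eta\mu(\Omega)+o(1).$$
On the discarded sets $\theta(z)\le4\eta$. Hence the right-hand side tends to $F(s)$ as $\eta\to0$.

4. It remains to bound the data term. By the upper bound in (17), every ball of radius $CM^2\ell_i$ centered in $\Sigma_i$ has mass at most $N^{-1-\eta/3}$. Hence $|A_Q||Q|\le N^{-1-\eta/3}$, while $\sum|A_Q||Q|\le C$. Therefore
$$\Big\|\sum y_Q\Big\|_{L^2}^2\le CN^{-1-\eta/3}.$$
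Next cover the support of $\chi_i$ by grid cells of side $M\ell_i$. By the Sobolev–Poincaré inequality, the $L^2$ norm of $f_i-f$ on a cell is at most $C$ times the mass of the tripled cell. So $\|\hat f-f\|_{L^2}^2\le CN^{-1-\eta/3}$ as well. Finally, $\hat f$ is uniformly bounded in $L^\infty$ and in $BV$, which gives $\|\hat f*\phi_{M/N}-\hat f\|_{L^2}^2\le CM/N$. Together,
$$\frac N\Lambda\|x-\Pi f\|_{L^2}^2\le\frac{CM}\Lambda\to0.\qquad\square$$

We can now prove the main theorem.

**Theorem 3.6.** *Let $b$ be given by (1), where $f$ satisfies (A) and $\sigma>0$ is fixed, and let $F$ be defined by (3). For every $t>TV(f)$ the function $F(s)-ts$ has a unique maximizer $S(t)$ on $[s_0,\infty)$. As $N\to\infty$ through the powers of two, we have $tN\in(0,c)$ w.h.p. and*

$$\frac{g(tN)}{\sigma(\frac43\alpha\ln N)^{3/4}}\ \longrightarrow\ S(t)\qquad\text{in probability.}$$

*Proof.* 1. The function $\rho(\cdot,\theta)$ is concave, and strictly so for $\theta>0$. Hence $F$ is concave. It is also continuous, and $F(s)\le s\,TV(f)$, so a maximizer exists.

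If there were two, then $F$ would be affine with slope $t$ on an interval. Almost every integrand $s\mapsto H_{s,\theta}(A)$ would be affine there as well. Take a minimizer $B$ in (2) at an interior point of the interval. The concave function $s\|A-B\|_\bullet+\rho(s,\theta)\|B\|_{S_1}$ touches the integrand from above at this point, so it is affine too. This forces $B=0$ or $\theta=0$, and in both cases $H_{s,\theta}(A)=s\|A\|_\bullet$. Thus $t=TV(f)$, a contradiction.

2. The number $c=\Psi(b)$ is w.h.p. of order $N^2$, so $tN<c$. Put $s_N:=g(tN)/\Lambda$. The common solution $\hat x$ of the two problems satisfies $J_N(\hat x)=t$ by [5, Theorem 3.6]. Hence
$$F_N(s)\le\mathcal E_s(\hat x)=F_N(s_N)+(s-s_N)t,$$
which means that $s_N$ maximizes the concave function $F_N(s)-ts$.

Let $\varepsilon>0$ be small with $S(t)-\varepsilon\ne s_0$, and take $s_1>S(t)$ sufficiently close to $S(t)$. By Theorem 3.5, the value of this function at $s_1$ exceeds its values at $S(t)\pm\varepsilon$ w.h.p. Concavity gives $|s_N-S(t)|<\varepsilon$. □

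## 4 Consequences for Image Denoising

### 4.1 Gray-Value Images

For $\kappa=1$ all Jacobians have rank at most one. Thus $F(s)=\int\rho(s,\theta(z))\,d|Df|$ and

$$F'(s)=\int_\Omega\big(1-\theta(z)s^{-4/3}\big)^{-1/4}\,d|Df|(z),\qquad s>s_0.\tag{18}$$

**Corollary 4.1.** *Let $\kappa=1$, let $\sigma$ be fixed, and let $f\in BV(\Omega)$ be bounded and without Cantor part. Denote its jump part by $D^jf$ and set*
$$\tau_a:=N\int_\Omega|\nabla f|,\qquad\tau_j:=N|D^jf|(\Omega),\qquad\lambda_0:=\sigma\big(\tfrac23\alpha\ln N\big)^{3/4}.$$
*Then, for $\tau=tN>\tau_a+\tau_j$ with fixed $t$, we have in probability*
$$g(\tau)=(1+o(1))\,\lambda_0\Big(1-\Big(\frac{\tau_a}{\tau-\tau_j}\Big)^4\Big)^{-3/4}.$$

*Proof.* We have $\theta=\frac12$ on the absolutely continuous part and $\theta=0$ on the jump part. So (18) reads
$$NF'(s)=\tau_j+\tau_a\big(1-(s_0/s)^{4/3}\big)^{-1/4}.$$
If $\tau_a>0$, we solve $F'(s)=t$. If $\tau_a=0$, then $S(t)=s_0$. □

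In general the limit curve contains more information than the two numbers $\tau_a$ and $\tau_j$.

**Corollary 4.2.** *Let $\kappa=1$. Two functions satisfying (A) have the same limit curve $S:(TV(f),\infty)\to[s_0,\infty)$ if and only if the image measures of $|Df|$ under $\gamma$ agree.*

*Proof.* By (18) the image measure determines $S$. Conversely, $S$ is constant exactly if $\theta=0$ almost everywhere, and then its domain gives the mass $TV(f)$. Otherwise $F'$ is strictly decreasing and is the inverse of the nonconstant part of $S$. All Taylor coefficients of $(1-x)^{-1/4}$ are positive. Hence the expansion of (18) in powers of $s^{-4/3}$ gives all moments $\int\theta^k\,d|Df|$, and these determine a measure on $[0,\frac12]$. □

**Example 4.3.** Let $f(z)$ be the Cantor function of $z_1$. Then $TV(f)=1$ and $\gamma=\ln6/\ln3$, so $\theta=\ln2/\ln6$. We obtain
$$S(t)=\max\Big\{s_0,\ \Big(\frac{\ln2}{(1-t^{-4})\ln6}\Big)^{3/4}\Big\},\qquad t>1.$$
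This lies between the curve $S\equiv s_0$ of a unit step and the curve $S(t)=s_0(1-t^{-4})^{-3/4}$ of the ramp $f(z)=z_1$. All three images have the same total variation.

### 4.2 Color Images

By Alberti's theorem [1], the density of the singular part $D^sf$ has rank one $|D^sf|$-almost everywhere. Therefore
$$F(s)=\int_\Omega H_{s,1/2}(\nabla f)\,dz+\int_\Omega\rho(s,\theta(z))\,d|D^sf|,$$
and the choice of norm enters only through the first term. Since $\|\cdot\|_{S_1}\le2\|\cdot\|_\bullet$, we have

$$H_{s,\theta}=\rho(s,\theta)\|\cdot\|_{S_1}\quad\text{if}\quad s\le s_*\theta^{3/4},\qquad s_*:=(1-2^{-4/3})^{-3/4}\approx1.461.\tag{19}$$

In particular, on $[s_0,s_*s_0]$ the function $F$ is the same for all admissible norms.

**Example 4.4.** A one-dimensional example in [5, Remark 3.8] shows that $g$ need not be convex. This also happens in color denoising. Let $\kappa=2$ and $f(z)=z$, and use the Frobenius norm. By symmetry we may take $B$ in (2) to be a multiple of the identity. Hence
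$$F(s)=\min\{\sqrt2\,s,\ 2\rho(s,\tfrac12)\}.$$
This function has a kink at the point $s_1>s_0$ where the two terms agree. So $S=s_1$ on an interval starting at $\sqrt2$, after which $S$ decreases strictly. Thus $S$ is not convex. By Theorem 3.6, applied at three points, w.h.p. $g$ is not convex either.

The endpoint $d$ of the curve of pure noise turns out to depend, to leading order, neither on the norm nor on the number of channels. For $\kappa=1$ this is a pixel version of the isoperimetric problem studied in [4].

**Corollary 4.5.** *For $f=0$ we have $d/\Lambda\to1$ in probability.*

*Proof.* The number $d$ is the least $\lambda$ for which the solution of $(P_{2,\lambda})$ is constant. Thus $d/\Lambda=\max\omega(x-x_\Omega)/J_N(x)$ over nonconstant images $x$. For $s>1$, inequality (14) with $\mathcal Q=\{\Omega\}$ and $q=0$ gives $d/\Lambda\le s$ w.h.p. For $s<1$, take $y$ from Proposition 3.4 ii) with $\theta=1$. Since $\omega(y_\Omega1_\Omega)=o(1)$, we get $d/\Lambda\ge s$ w.h.p. □

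### 4.3 Color Images under Strong Noise

If the noise is strong enough to act on all scales, the modified norm shows up in the restored image itself.

**Theorem 4.6.** *Let $f\in L^2(\Omega;\mathbb R^\kappa)$ and $\sigma=N(\frac43\alpha\ln N)^{-3/4}$, so that $\Lambda=N$. Let $\lambda=sN$ with $s>1$. As $N\to\infty$ through the powers of two, the solution of $(P_{2,\lambda})$ converges in $L^2$, in probability, to*
$$\hat u:=\operatorname*{argmin}_u\Big\{\tfrac12\|u-f\|_{L^2}^2+\int_\Omega H_{s,1}(Du)\Big\}.$$
*For $1<s\le s_*$ the limit penalizer is $(s^{4/3}-1)^{3/4}\int_\Omega\|Du\|_{S_1}$, whichever norm $\|\cdot\|_\bullet$ was chosen.*

*Proof.* Let $\mathcal E^*$ be the minimum of the limit problem. By convex duality it is the supremum of
$$-\int_\Omega f\cdot\operatorname{div}q-\tfrac12\|\operatorname{div}q\|_{L^2}^2$$
over $q\in C_c^1(\Omega;K_{s',1})$ and $1<s'<s$. For such a field we apply (15) with squares of a fixed small side. Then $Z\to0$, and we obtain $F_N(s)\ge\mathcal E^*-o(1)$ w.h.p.

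Given $\eta>0$, choose $u\in C^\infty(\overline\Omega;\mathbb R^\kappa)$ with $\|u-\hat u\|_{L^2}<\eta$ and limit energy below $\mathcal E^*+\eta$. We apply Proposition 3.4 i) with $\theta$ close to one, squares of a fixed side $\ell$, and $A_Q:=(\nabla u)_Q$. Then $\|\sum y_Q\|_{L^2}\le C\ell$. For small $\ell$ the image $x:=\Pi u+\sum y_Q$ satisfies w.h.p.
$$\mathcal E_s(x)\le\mathcal E^*+2\eta,\qquad\|x-\hat u\|_{L^2}\le2\eta.$$
By strong convexity the minimizer $\hat x$ of $\mathcal E_s$ fulfills $\frac12\|x-\hat x\|_{L^2}^2\le\mathcal E_s(x)-F_N(s)\le3\eta$. This proves the convergence. The last assertion is (19). □

## 5 Conclusions

For a fixed image satisfying (A) and Gaussian noise of fixed variance, we have determined the leading order of the penalty parameter which belongs to a constraint $\tau=tN$ with $t>TV(f)$. It depends on the image through the local dimension of its derivative and, for color images, through the singular values of its Jacobian.

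The results are asymptotic and come without a rate, so we make no claim about their accuracy at practical image sizes. The constant $\alpha$ is characterized by (7), but we do not know its value. The range $t\le TV(f)$ is not treated. Neither are the models with blur, missing pixels or the $I$-divergence which appear in [5].
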